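\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbT}{\mathbb{T}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bfe}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Delay-Induced Remote Synchronization of Weakly Coupled Kuramoto Oscillators at Arbitrary Distance}
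\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transmission delays are shown to synchronize clusters of Kuramoto oscillators whose members may be arbitrarily far apart.
The graph is connected, the coupling is sufficiently weak, the natural frequencies are equal within clusters and rationally independent across them, and stability is local.
Higher-order averaging expresses the leading remote interaction as a sum over shortest paths.
For equitable partitions, this gives an explicit matrix that decides stability whenever its pivots are hyperbolic.
Three design results follow.
(i) Every equitable partition can be made exponentially stable by splitting each link between two delays.
(ii) For almost all frequencies, one delay per link suffices if the quotient graph has unique shortest paths.
(iii) Every partition, equitable or not, can be made phase cohesive by two delays per link and direction, whose values and proportions are tuned to the coupling gain.
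Some patterns in (ii) cannot be exponentially stabilized by any phase lags that respect the partition.
\end{abstract}

\section{Introduction}

Oscillators in a network can keep the same phase although every route between them passes through oscillators running at other frequencies.
This phenomenon is known as \emph{remote synchronization} \cite{Bergner}.
It is of particular interest in neuroscience, where correlated regions of the brain need not be anatomical neighbors and where conduction delays are part of standard oscillator models \cite{Cabral,Vlasov}.

A basic question is how strongly the graph restricts the groups that can synchronize.
We show that, for weakly coupled Kuramoto oscillators with generic cluster frequencies, connectedness of the whole graph is enough once the delays can be chosen.
We first recall what is known and then describe the method.

\subsection{Conditions for Cluster and Remote Synchronization}

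In the Kuramoto model without delays, an external equitable partition with equal frequencies in each cluster has an invariant synchronization manifold \cite{Schaub}.
Stability conditions were obtained by Menara et al.~\cite{Menara}.
Kato and Ishii \cite{Kato} used averaging to prove stability when the coupling between clusters is weak or their frequency differences are large, and they also studied phase cohesiveness for general partitions.
These stability results require each cluster to induce a connected subgraph, since the internal edges supply the restoring force.
Kato and Ishii close by asking about the mechanism of delay-induced remote synchronization and its relation to averaging.
That question is the subject of this paper.

Existing analyses of remote synchronization mostly concern oscillators with a common neighbor.
They cover stars and mediator motifs with phase lags \cite{Vlasov,QinTAC,QinMed}, relay nodes \cite{MenaraRelay}, bipartite networks with delay \cite{Punetha}, and chains of three Stuart--Landau oscillators \cite{Kumar,Gracht}.
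Distant nodes can also share a phase by symmetry when the whole network is locked to one frequency \cite{Nicosia}; for locked states with heterogeneous delays, see \cite{Barioni,Jolly}.
The use of delays to select patterns appears in \cite{Kori,Choe}.
To our knowledge, no stability test or design theorem has been available for general graphs in which the clusters drift relative to one another and their members are separated by many detuned oscillators.

\subsection{Higher-Order Averaging with Delays}

If the coupling gain is $\eps$, two nodes at distance $m$ first interact at order $\eps^m$.
Hence no fixed order of averaging covers all graphs.
Expansions of any order can be generated by the parametrization method of von der Gracht, Nijholt, and Rink \cite{Gracht}, which Bick, Rink, and de Wolff extended to delay equations \cite{Bick}.
It is shown in \cite{Bick,deWolff} that delays and phase lags have different effects beyond the first order.

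We take the conjugacy equation from \cite{Bick}.
Our task is to find the terms of its expansion that govern stability, to evaluate them in closed form at every order, and to give all of them the stabilizing sign simultaneously.

\subsection{Contributions and Paper Structure}

The results below are local and hold for sufficiently weak coupling, with frequencies equal within clusters and rationally independent across them.

\begin{enumerate}
\item We bound the averaging error along all solutions and derive a shortest-path formula for the leading remote interactions. (Section~\ref{sec:avg})
\item For equitable partitions and delays that respect them, we give a stability test that is necessary and sufficient whenever the pivots of an explicit matrix are hyperbolic. (Section~\ref{sub:test})
\item Every equitable partition is exponentially stabilized by two suitable delays per link. For almost all frequencies, one delay suffices if shortest paths in the quotient graph are unique. (Sections~\ref{sub:two} and \ref{sub:one})
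\item Every partition of every connected weighted graph is made cohesive, with error $O(\eps)$, by two delays per link and direction. Their values and proportions depend on $\eps$, while the weights and frequencies stay as given. (Section~\ref{sub:any})
\end{enumerate}

Section~\ref{sec:pre} sets up the problem.
Section~\ref{sec:case} treats stars with long legs under one common delay, and rings on which delays succeed while phase lags fail.
The averaging results are proved in the Appendix.

\subsection{Notations}

We write $\ii$ for the imaginary unit, $\bfe_i$ for the $i$th unit vector, and $\bbT=\bbR/2\pi\bbZ$.
The Euclidean norm is $|\cdot|$, and $\|x\|_I=\sup_{t\in I}|x(t)|$.
We set $\sgn 0=0$.
A matrix is \emph{hyperbolic} if it has no eigenvalue on the imaginary axis.
For a measure $\mu$, let $\hat\mu(\nu)=\int \e^{-\ii\nu s}\mu(\diff s)$.
The unit mass at $\tau$ is $\delta_\tau$.
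The positive constants $c$ and $C$ may change from line to line and do not depend on $\eps$.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Formulation}

Let $\calG$ be a connected undirected graph on $\{1,\dots,N\}$ without loops, with weights $a_{ij}=a_{ji}>0$ on edges and $a_{ij}=0$ otherwise.
Let $\Pi=\{\calC_1,\dots,\calC_r\}$, $r<N$, be a partition of the nodes, and let $[i]$ be the index of the cluster containing $i$.
Clusters need not be connected.
We study
\begin{align}
\dot\theta_i(t)=\omega_i+\sum_j \eps^{\ell_{ij}}a_{ij}\!\int\!\sin\big(\theta_j(t-s)-\theta_i(t)\big)\,\mu_{ij}(\diff s)\label{eq:model}
\end{align}
with continuous initial histories on $[-h,0]$ and phases lifted to $\bbR$.
The \emph{delay law} $\mu_{ij}$ of the arc $j\to i$ is a probability measure on $[0,h]$; a single delay corresponds to $\mu_{ij}=\delta_{\tau_{ij}}$.
The positive integers $\ell_{ij}=\ell_{ji}$ are called edge \emph{lengths}.

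The main case is that of \emph{uniform gain}, $\ell_{ij}\equiv1$.
In the time $\eps t$, it describes fixed couplings $a_{ij}$, frequencies $\omega_i/\eps$, and delays at most $\eps h$.
Thus it is also the regime of large frequency differences.

\begin{assumption}\label{as:freq}
We have $\omega_i=\Omega_{[i]}$, where $\Omega_1,\dots,\Omega_r$ are linearly independent over the rationals.
\end{assumption}

The independence holds for almost all $\Omega\in\bbR^r$.
Assumption~\ref{as:freq} is in force throughout, whereas the next one is used only where stated.

\begin{assumption}\label{as:eq}
The partition is \emph{equitable}: for every $q$, including $q=[i]$, the sum $\sum_{j\in\calC_q}a_{ij}$ depends only on $[i]$ and $q$.
Moreover, $\ell_{ij}$ and $\mu_{ij}$ depend only on $([i],[j])$.
\end{assumption}

The case $q=[i]$ is included because a delayed internal edge exerts a force even at synchrony.
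If there are no internal edges, equitable partitions are exactly the external equitable partitions of \cite{Schaub,Kato}.

Let $\calS\subset\bbR^N$ be the space of vectors that are constant on each cluster, and let $Q$ be the orthogonal projector onto $\calS^\perp$.
Under Assumption~\ref{as:eq}, the right-hand side of \eqref{eq:model} maps $\calS$-valued histories into $\calS$, so $\calS$ is invariant.
For a given solution, put $\Delta=\|Q\theta\|_{[-h,0]}$.

\begin{definition}
The manifold $\calS$ is \emph{exponentially stable} if there are $C_0,\lambda_0,\Delta_0>0$ such that $\Delta<\Delta_0$ implies $|Q\theta(t)|\le C_0\e^{-\lambda_0 t}\Delta$ for $t\ge0$.
It is \emph{unstable} if solutions with arbitrarily small $\Delta$ reach a fixed positive distance from $\calS$.
\end{definition}

\subsection{Reformulation in Terms of Relay Distances}

Lengths of paths and distances are measured with $\ell_{ij}$.
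Let $\sim_m$ be the equivalence relation generated by the pairs of nodes that belong to one cluster and are at distance at most $m$.
Let $\calS_m$ be the space of vectors constant on its classes.
Then
\begin{align*}
\bbR^N=\calS_0\supset\calS_1\supset\dots\supset\calS_D=\calS,
\end{align*}
where $D$ denotes the least integer with $\calS_D=\calS$.
For uniform gain, $D=1$ means that all clusters are connected.
Put $\calH_m=\calS_{m-1}\cap\calS_m^\perp$, with orthogonal projector $Q_m$, so that $Q=Q_1+\dots+Q_D$.

\begin{definition}
An oriented path $P=(v_0,\dots,v_n)$ of length $m$ is \emph{critical} if $[v_0]=[v_n]$ and $v_0\not\sim_{m-1}v_n$.
The set of critical paths of length $m$ is $\calP_m$.
\end{definition}

A critical path is a shortest path, and none of its interior nodes is in the cluster of its endpoints.
The relation $\sim_m$ is generated by $\sim_{m-1}$ and the endpoint pairs of $\calP_m$.

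\begin{remark}
The difficulty is that the component of $\theta$ in $\calH_m$ feels a restoring force of order at most $\eps^m$, whereas each oscillator experiences much larger forces.
In addition, a signal between two members of a cluster disturbs all relays on its way, and these relays have their own clusters to follow.
\end{remark}

\section{An Extension of Averaging to Remote Interactions}\label{sec:avg}

\subsection{Averaging to Order $D$}

We look for a change of variables $\theta=K(\psi)$ and a vector field $f$ of the form
\begin{align*}
K(\psi)=\psi+\sum_{m=1}^D\eps^mu_m(\psi),\quad f(\psi)=\omega+\sum_{m=1}^D\eps^mf_m(\psi).
\end{align*}
Let $\Phi^s$ be the flow of $f$.
Following \cite{Bick}, we require, up to $O(\eps^{D+1})$, that
\begin{align}
&K_i'(\psi)f(\psi)=\omega_i\nonumber\\
&\quad+\sum_j\eps^{\ell_{ij}}a_{ij}\!\int\!\sin\big(K_j(\Phi^{-s}\psi)-K_i(\psi)\big)\,\mu_{ij}(\diff s).\label{eq:conj}
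\end{align}
At order $m$, this reads $(\omega\cdot\nabla)u_m+f_m=g_m$, where $g_m$ is a trigonometric polynomial determined by the lower orders.
A harmonic $\e^{\ii k\cdot\psi}$, $k\in\bbZ^N$, is \emph{resonant} if $k\cdot\omega=0$.
By Assumption~\ref{as:freq}, this means that $k$ sums to zero on each cluster.
We let $f_m$ be the resonant part of $g_m$, and obtain $u_m$ by dividing each remaining harmonic by $\ii k\cdot\omega$.
In particular,
\begin{align}
f_m(\psi)=f_m(Q\psi).\label{eq:inv}
\end{align}

To describe these polynomials, regard all $a_{ij}$, including $a_{ij}$ and $a_{ji}$, as independent variables.
A \emph{term rooted at $i$} is a constant multiple of a product of factors $a_{kj}\e^{\pm\ii(\psi_j-\psi_k)}$ whose arcs $j\to k$ form a digraph in which every vertex has a directed path to $i$.
Arcs may be repeated.
The length of the term is the sum of the lengths of its arcs, with multiplicity.

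\begin{lemma}\label{lem:root}
The $i$th components of $u_m$ and $f_m$ are finite sums of terms of length $m$ rooted at $i$.
Under Assumption~\ref{as:eq}, $u_m$ and $f_m$ map $\calS$ into $\calS$.
\end{lemma}

\begin{IEEEproof}
See Appendix~\ref{app:root}.
\end{IEEEproof}

For small $\eps$, the map $K$ is a diffeomorphism of $\bbR^N$.
Under Assumption~\ref{as:eq}, it satisfies $|QK(\psi)-Q\psi|\le C\eps|Q\psi|$.
The next theorem says that every solution gains one order of accuracy in each delay interval.

\begin{theorem}\label{th:avg}
Let $\theta$ solve \eqref{eq:model}, and put $\psi=K^{-1}(\theta)$ and $\rho=\dot\psi-f(\psi)$.
For small $\eps$, all integers $0\le k\le D$, and $t\ge kh$,
\begin{align}
|\rho(t)|\le C\eps^{k+1}.\label{eq:rho}
\end{align}
Under Assumption~\ref{as:eq}, we also have
\begin{align}
|Q\rho(t)|\le C\eps^{k+1}\|Q\psi\|_{[t-(k+1)h,\,t]}.\label{eq:Qrho}
\end{align}
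The constants and the range of $\eps$ are independent of the solution and depend on the delay laws only through $h$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:avg}.
\end{IEEEproof}

\subsection{The Shortest-Path Formula}

Let $P=(v_0,\dots,v_n)$ be critical, with endpoints in $\calC_q$, and write $w_l=\omega_{v_l}$.
For $\sigma\in\{\pm1\}^n$ with $\sigma_1=1$, set $\nu_0=0$ and
\begin{align}
\nu_l&=\sum_{k=1}^l\sigma_k(w_{k-1}-w_k),\nonumber\\
\kappa_l&=\nu_{l-1}+\sigma_lw_{l-1}=\Omega_q+\sum_{k=1}^{l-1}(\sigma_{k+1}-\sigma_k)w_k.\label{eq:kappa}
\end{align}
One may think of $\kappa_l$ as the frequency of the signal on the $l$th edge.
A sign change at $v_k$ mixes the signal with twice the frequency of that relay.

Let $\Sigma_P$ be the set of such $\sigma$ with $\nu_n=0$.
It contains the constant pattern $\mathbf 1$.
Inspecting the coefficient of $\Omega_q$ shows that $\nu_l\ne0$ for $0<l<n$, and that $\sigma_n=1$ and $\kappa_n=\Omega_q$ for $\sigma\in\Sigma_P$.
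Define
\begin{gather*}
b_\sigma=\frac{\prod_{k=1}^na_{v_kv_{k-1}}}{\prod_{k=1}^{n-1}(2\nu_k)},\\
A_l^\sigma=\prod_{k=1}^l\hat\mu_{v_kv_{k-1}}(\kappa_k),\qquad
B_l^\sigma=\prod_{k=l+1}^n\hat\mu_{v_{k-1}v_k}(\kappa_k),
\end{gather*}
and, for $0<l<n$,
\begin{align}
W_P&=\sum_{\sigma\in\Sigma_P}b_\sigma\,\ii^{1-n}A_n^\sigma,\label{eq:W}\\
Y_{P,l}&=\sum_{\sigma\in\Sigma_P}\frac{\sigma_l+\sigma_{l+1}}2\,b_\sigma\,\ii^{n-2l}A_l^\sigma\overline{B_l^\sigma}.\label{eq:Y}
\end{align}
Reversing both $P$ and $\sigma\in\Sigma_P$ preserves the value of $\nu$ at each node and of $\kappa$ on each edge.
In particular, $W_P$ is invariant under reversal when $\mu_{ij}=\mu_{ji}$.

\begin{theorem}\label{th:path}
Write $\psi_P=\psi_{v_0}-\psi_{v_n}$.
On $\calS_{m-1}$, the function $f_m$ differs by a constant vector from
\begin{align*}
\sum_{P\in\calP_m}\Big[\im\big(W_P\e^{\ii\psi_P}\big)\bfe_{v_n}+\sum_{l=1}^{n-1}\re\big(Y_{P,l}\e^{\ii\psi_P}\big)\bfe_{v_l}\Big].
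\end{align*}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:path}.
\end{IEEEproof}

Thus $W_P$ is an effective coupling between the endpoints of $P$, and $Y_{P,l}$ measures the disturbance of its $l$th relay.

\section{Remote Synchronization Conditions}\label{sec:main}

\subsection{A Stability Test}\label{sub:test}

The linear part of the expression in Theorem~\ref{th:path} is
\begin{align*}
M_mx=\sum_{P\in\calP_m}x_P\Big[(\re W_P)\,\bfe_{v_n}-\sum_{l=1}^{n-1}(\im Y_{P,l})\,\bfe_{v_l}\Big].
\end{align*}
Let $M$ be the block matrix on $\calS^\perp=\bigoplus_m\calH_m$ whose $(k,m)$ block is $Q_kM_mQ_m$; zero-dimensional spaces are omitted.
Its \emph{pivots} $\Lambda_m$ are the diagonal blocks produced by block Gaussian elimination in increasing order of $m$.
They are defined as long as the preceding pivots are nonsingular.
Having Hurwitz pivots is an open condition on $M$.

\begin{theorem}\label{th:test}
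Under Assumption~\ref{as:freq}, the following hold for all sufficiently small $\eps>0$, with $\Delta_0>0$ independent of $\eps$.
\begin{enumerate}
\item If Assumption~\ref{as:eq} holds and all pivots are Hurwitz, then $\calS$ is exponentially stable. More precisely, $\Delta<\Delta_0$ implies
\begin{align}
|Q\theta(t)|\le C\e^{-c\eps^Dt}\Delta,\quad t\ge0.\label{eq:exp}
\end{align}
\item If Assumption~\ref{as:eq} holds, all pivots are hyperbolic, and one is not Hurwitz, then $\calS$ is unstable.
\item If all pivots are Hurwitz and $Qf(0)=0$, then, even without Assumption~\ref{as:eq}, $\Delta<\Delta_0$ implies
\begin{align}
|Q\theta(t)|\le C\big(\e^{-c\eps^Dt}\Delta+\eps\big),\quad t\ge0.\label{eq:coh}
\end{align}
\end{enumerate}
In 3), the laws may depend on $\eps$, provided that $h$ is fixed and $M$ converges to a matrix with Hurwitz pivots as $\eps\to0$.
\end{theorem}

\begin{IEEEproof}
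In all three cases $Qf(0)=0$, by Lemma~\ref{lem:root} or by hypothesis.
Let $y=Q\psi$ and $y_m=Q_m\psi$.
The vector $\sum_{k\ge m}y_k$ lies in $\calS_{m-1}$, and $x_P=0$ for $x\in\calS_m$ and $P\in\calP_m$.
Hence \eqref{eq:inv} and Theorem~\ref{th:path} give
\begin{align*}
f_m(\psi)=f_m(0)+M_my_m+O\Big(|y_m|^2+\sum_{k<m}|y_k|\Big).
\end{align*}
With $E=\sum_m\eps^mQ_m$, it follows that
\begin{align*}
\dot y=MEy+O\big((\eps+|y|)|Ey|\big)+Q\rho.
\end{align*}

We separate the time scales as in multiparameter singular perturbation theory (cf.\ \cite{Khalil}).
Factor $M=LU$, where $L$ is block unit lower triangular and $U$ is block upper triangular with diagonal blocks $\Lambda_m$.
The $(k,m)$ block of $ELE^{-1}$ is $\eps^{k-m}L_{km}$, so $ELE^{-1}=I+O(\eps)$.
Therefore $z=L^{-1}y$ satisfies
\begin{align}
\dot z=UEz+O\big((\eps+|z|)|Ez|\big)+L^{-1}Q\rho.\label{eq:z}
\end{align}
If the laws depend on $\eps$, we factor the limit of $M$; this adds an error $o(1)|Ez|$.

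Split $z_m=z_m^s+z_m^u$ along the stable and unstable spaces of $\Lambda_m$.
Choose Lyapunov norms $|\cdot|_*$ on these spaces that decay and grow, respectively, at a rate at least $c$ under $\Lambda_m$.
Define the Lipschitz function
\begin{align*}
V(z)=\sum_mc_m\big(|z_m^s|_*-|z_m^u|_*\big),\quad c_m>0.
\end{align*}
Its derivative along $\dot z=UEz$ is at most
$\sum_m(-c\,c_m+C\sum_{k<m}c_k)\,\eps^m|z_m|$.
Choose $c_1,c_2,\dots$ successively so that every coefficient is negative.
By \eqref{eq:z}, there is $r_0>0$ such that, for small $\eps$ and for almost every $t$ with $|z(t)|\le r_0$,
\begin{align}
\dot V\le-c|Ez|+C|Q\rho|\le-c\eps^D|z|+C|Q\rho|.\label{eq:V}
\end{align}
Put $H=(D+1)h$.
Under Assumption~\ref{as:eq}, the case $k=0$ of \eqref{eq:Qrho} also gives
\begin{align}
|\dot y(t)|\le C\eps\|y\|_{[t-h,t]},\quad t\ge0.\label{eq:slow}
\end{align}

In case 1), $V$ is a norm.
By \eqref{eq:slow} and Gr\"onwall's inequality, $V\le C\Delta$ on $[-h,Dh]$.
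For $t\ge Dh$, \eqref{eq:Qrho} and \eqref{eq:V} yield
\begin{align*}
\dot V\le-c\eps^DV+C\eps^{D+1}\|V\|_{[t-H,t]}.
\end{align*}
If $C\eps\,\e^{c\eps^DH/2}<c/2$, positive multiples of $\e^{-c\eps^Dt/2}$ are strict supersolutions of this inequality.
Comparison, as in Halanay's inequality \cite{Halanay}, gives $V(t)\le C\Delta\e^{-c\eps^Dt/2}$.
This keeps $|z|$ below $r_0$ if $\Delta_0$ is small, and proves \eqref{eq:exp}.

In case 3), \eqref{eq:rho} gives $V\le C(\Delta+\eps)$ on $[-h,Dh]$ and $\dot V\le-c\eps^DV+C\eps^{D+1}$ afterwards.
Again $|z|$ stays below $r_0$.
Since $\theta-\psi=O(\eps)$, we obtain \eqref{eq:coh}.

In case 2), fix $z^0$ with $V(z^0)<0$.
Take the constant history $\psi=sLz^0$, where $s>0$ is arbitrarily small, and extend it to all $t\le0$.
We claim that $\|y\|_{[t-H,t]}<2|y(t)|$ for all $t\ge0$.
Up to a first time of failure, \eqref{eq:slow} gives $|\dot y|\le2C\eps|y|$.
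At that time we would have $y\neq0$ and $\|y\|_{[t-H,t]}\le\e^{2C\eps H}|y(t)|<2|y(t)|$, a contradiction.
It follows that $y(Dh)-y(0)=O(\eps s)$, and hence $V<0$ at time $Dh$.
From then on, the claim, \eqref{eq:Qrho}, and \eqref{eq:V} give $\dot V\le-c\eps^D|V|$ as long as $|z|\le r_0$.
Thus $|z|$ reaches $r_0$.
\end{IEEEproof}

\subsection{Equitable Partitions: Two Delays per Link}\label{sub:two}

We now choose the delays.
For $\mu=\frac12(\delta_{\tau-d}+\delta_{\tau+d})$ and $k\in\bbZ^r$,
\begin{align}
\hat\mu(k\cdot\Omega)=\e^{-\ii k\cdot\alpha}\cos(k\cdot\gamma),\quad\alpha=\tau\Omega,\ \ \gamma=d\,\Omega.\label{eq:angles}
\end{align}
We use this formula to define $W_P$, $Y_{P,l}$, and $M$ for arbitrary \emph{angles} $(\alpha,\gamma)\in\bbT^r\times\bbT^r$ on each arc.
They are continuous functions of the angles.

By the Kronecker--Weyl theorem, the curve $\tau\mapsto\tau\Omega$, $\tau\ge0$, is equidistributed in $\bbT^r$, so each of its tails is dense.
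Thus any angles are approximated by actual delays with $d\ge0$ and $\tau>d+1$.
Since having Hurwitz pivots is an open condition, it suffices to find angles with this property.

\begin{lemma}\label{lem:pos}
Suppose that, for every critical path, $\re W_P$ is positive and invariant under reversal, and all $Y_{P,l}$ are real.
Then all pivots are Hurwitz.
\end{lemma}

\begin{IEEEproof}
The matrix $-M_m$ is the Laplacian of a positively weighted graph whose edges are the endpoint pairs of $\calP_m$.
Its range lies in $\calS_m^\perp=\bigoplus_{k\le m}\calH_k$.
Hence $M$ is block upper triangular and $\Lambda_m=Q_mM_mQ_m$.
If $x\in\calH_m$ and $x\cdot M_mx=0$, then $x\in\calS_{m-1}$ and $x_P=0$ for all $P\in\calP_m$.
Thus $x\in\calS_m$, and so $x=0$.
Therefore $\Lambda_m$ is negative definite.
\end{IEEEproof}

Each relay contributes a factor $1/(\ii\nu_l)$ to \eqref{eq:W}, which is a quarter turn.
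To undo it, we put an eighth of a turn on each of the two adjacent edges.
Define
\begin{align*}
\zeta_i^q=\exp\Big(\frac{\ii\pi}4\sgn(\Omega_q-\omega_i)\Big),
\end{align*}
and note that $\zeta_i^q=1$ for $i\in\calC_q$.
The second delay will serve to remove the mixed signals.

\begin{lemma}\label{lem:design}
Suppose that, on every arc $j\to i$,
\begin{align}
\hat\mu_{ij}(\Omega_q)&=\chi_{ij}^q\,\zeta_i^q\zeta_j^q&&\text{for all }q,\label{eq:pass}\\
\hat\mu_{ij}(\Omega_q-2\omega_j)&=0&&\text{for }q\notin\{[i],[j]\},\label{eq:stop}
\end{align}
where $\chi_{ij}^q$ is real whenever $q\ne[i]$.
Then, for every critical path with endpoints in $\calC_q$, all $Y_{P,l}$ are real and
$W_P=|b_{\mathbf1}|\prod_{k=1}^n\chi^q_{v_kv_{k-1}}$.
\end{lemma}

\begin{IEEEproof}
Let $\sigma\in\Sigma_P$ be nonconstant, and let $k$ and $k'$ be the first and last indices at which it equals $-1$.
Then $1<k\le k'<n$, so these two edges do not meet $\calC_q$.
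By \eqref{eq:kappa} and $\kappa_n=\Omega_q$, we have $\kappa_k=\Omega_q-2w_{k-1}$ and $\kappa_{k'}=\Omega_q-2w_{k'}$.
Thus \eqref{eq:stop} gives $A_l^\sigma=0$ for $l\ge k$ and $B_l^\sigma=0$ for $l<k'$.
Only $\sigma=\mathbf1$ remains in \eqref{eq:W} and \eqref{eq:Y}.

For this pattern, $\kappa_k=\Omega_q$ and $\nu_k=\Omega_q-w_k$.
At interior nodes, $(\zeta_{v_k}^q)^2=\ii\sgn\nu_k$.
Apart from the factors $\chi$, we therefore have $A_n^{\mathbf1}=\ii^{n-1}\sgn b_{\mathbf1}$, $A_l^{\mathbf1}=\pm\ii^{l-1}\zeta_{v_l}^q$, and $B_l^{\mathbf1}=\pm\ii^{n-l-1}\zeta_{v_l}^q$ for $0<l<n$.
The factors $\chi$ in the last two products are real, because their arcs end at interior nodes.
Substitution into \eqref{eq:W} and \eqref{eq:Y} proves both claims.
\end{IEEEproof}

\begin{theorem}\label{th:two}
Let $\Pi$ be any equitable partition of a connected weighted graph, with lengths depending only on the clusters (for instance, uniform gain).
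Suppose that Assumption~\ref{as:freq} holds.
Then there are laws
\begin{align*}
\mu_{ij}=\mu_{ji}=\tfrac12\big(\delta_{\tau_{ij}}+\delta_{\tau_{ij}'}\big),
\end{align*}
depending only on $\{[i],[j]\}$ and not on $\eps$, such that $\calS$ is exponentially stable for all sufficiently small $\eps>0$.
The estimate \eqref{eq:exp} holds with $\Delta_0$ independent of $\eps$.
\end{theorem}

\begin{IEEEproof}
On the edge $\{i,j\}$, choose $\e^{-\ii\alpha_q}=\zeta_i^q\zeta_j^q$ for all $q$.
Choose $\gamma_q=\pi/4$ for $q\in\{[i],[j]\}$ and $\gamma_q=0$ otherwise.
Then \eqref{eq:pass} holds with $\chi_{ij}^q=\chi_{ji}^q=\cos\gamma_q>0$.
Condition \eqref{eq:stop} holds because $\gamma_q-2\gamma_{[j]}=-\pi/2$ for $q\notin\{[i],[j]\}$.
By Lemmas~\ref{lem:design} and \ref{lem:pos}, the pivots are Hurwitz.
For each pair of adjacent clusters, select delays that approximate these angles sufficiently well, and apply Theorem~\ref{th:test}.
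\end{IEEEproof}

\subsection{Equitable Partitions: One Delay per Link}\label{sub:one}

A single delay cannot satisfy \eqref{eq:stop}, so the mixed signals must now be kept.
The \emph{quotient graph} has the clusters as vertices.
It has an edge, possibly a loop, wherever $\calG$ has one, and it inherits the lengths.

\begin{theorem}\label{th:one}
Let $\Pi$ be an equitable partition of a connected weighted graph, with lengths depending only on the clusters.
Suppose that any two vertices of the quotient graph are joined by a unique shortest path.
Then, for almost every $\Omega\in\bbR^r$, the conclusion of Theorem~\ref{th:two} holds with single delays $\mu_{ij}=\mu_{ji}=\delta_{\tau_{ij}}$.
\end{theorem}

\begin{IEEEproof}
For a cluster $q$ and a quotient edge $e$, let $\Gamma(q,e)$ be the closed walk that takes the shortest path from $q$ to one end of $e$, crosses $e$, and takes the shortest path back.
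By uniqueness, the two shortest paths from $q$ share an initial segment and are otherwise disjoint.

First, we show that a critical path $P\in\calP_m$ with endpoints in $\calC_q$ projects onto some $\Gamma(q,e)$, up to reversal.
The argument is the one used for Steiner trees in \cite{Mehlhorn}.
Let $v$ be a node of $P$ at distance $s$ from $v_0$.
If some $u\in\calC_q$ were closer to $v$ than $\min\{s,m-s\}$, then $v_0\sim_{m-1}u\sim_{m-1}v_n$, which is impossible.
So the distance from $v$ to $\calC_q$ is $\min\{s,m-s\}$.
This is also the quotient distance from $[v]$ to $q$, because equitability allows every quotient path from $[v]$ to be lifted from $v$.
Deleting an edge that contains the midpoint of $P$ therefore leaves two pieces that project onto shortest paths.

Next, choose $\gamma=0$ and $\e^{-\ii\alpha_q}=\xi_e^q\zeta_i^q\zeta_j^q$ on the edges $\{i,j\}$ over $e$, where $\xi_e^q\in\{\pm1,\pm\ii\}$.
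Let $\Xi(q,e)$ be the product of the $\xi^q$ along $\Gamma(q,e)$, with multiplicity.
These products can be assigned arbitrary values in $\{\pm1\}$.
Indeed, if $e$ belongs to the shortest-path tree from $q$, then $\Xi(q,e)$ is the product of the squares $(\xi^q)^2$ from the root up to and including $e$, and we choose $\xi_e^q$ recursively.
Any other $e$ occurs once in $\Gamma(q,e)$, whose remaining edges are tree edges.
From now on, all $\Xi(q,e)$ are $\pm1$.

Let $P$ project onto $\Gamma(q,e)$, and let $\sigma\in\Sigma_P$.
Each cluster is visited at most twice.
Hence $\nu_n=0$ forces the sign changes of $\sigma$ to occur in opposite pairs, at the two visits $v_k,v_{k'}$, $k<k'$, of a cluster $p\neq q$.
The walk between these visits is $\Gamma(p,e)$.
By \eqref{eq:kappa}, each pair contributes to $A_n^\sigma/A_n^{\mathbf1}$ the factor
\begin{align*}
\Big(\Xi(p,e)\prod_{k<l<k'}(\zeta_{v_l}^p)^2\Big)^{\pm2}=(-1)^{k'-k-1}.
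\end{align*}
Let $s_\sigma$ be the product of these signs; it depends neither on $\xi$ nor on $\Omega$.
Then $\ii^{1-n}A_n^\sigma=s_\sigma\,\Xi(q,e)\sgn b_{\mathbf1}$ is real, and $W_P$ is a positive multiple of
\begin{align*}
\Xi(q,e)\,(\sgn b_{\mathbf1})\,R_{q,e}(\Omega),\quad R_{q,e}=\sum_{\sigma\in\Sigma_P}\frac{s_\sigma}{\nu_1\cdots\nu_{n-1}}.
\end{align*}
Both $R_{q,e}$ and $\sgn b_{\mathbf1}$ depend on $P$ only through $(q,e)$.

We check that the rational function $R_{q,e}$ is not identically zero.
It equals $1$ if $n=1$.
Suppose that some cluster $p$ is visited exactly once.
This visit lies between any paired sign changes.
So only the pattern $\mathbf1$ has a denominator that vanishes identically on $\Omega_q=\Omega_p$, and $R_{q,e}$ has a pole there.
In the remaining case, $e$ is a loop at some $p\ne q$.
Exactly two patterns then have a pole on $\Omega_q=\Omega_p$, namely $\mathbf1$ and the pattern that equals $-1$ on the middle edge only.
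Their summands are equal, so the pole persists.

Thus, for almost every $\Omega$, Assumption~\ref{as:freq} holds and all $R_{q,e}(\Omega)$ are nonzero.
Choose the signs $\Xi(q,e)$ so that all $W_P$ are positive.

Finally, $A_n^\sigma=A_l^\sigma B_l^\sigma$ and $|B_l^\sigma|=1$, which gives
\begin{align*}
\ii^{n-2l}A_l^\sigma\overline{B_l^\sigma}=\big(\ii^{1-n}A_n^\sigma\big)\,\ii^{2n-2l-1}\,\overline{(B_l^\sigma)^2}.
\end{align*}
All $\e^{-\ii\alpha_p}$ are eighth roots of unity, and $\kappa_k-\Omega_q$ has even coefficients.
Hence $B_l^\sigma$ is $\zeta_{v_l}^q$ times a power of $\ii$, and its square is imaginary.
It follows that $Y_{P,l}$ is real.
Lemma~\ref{lem:pos}, approximation of the angles with $d=0$, and Theorem~\ref{th:test} finish the proof.
\end{IEEEproof}

\begin{remark}
For uniform gain, the hypothesis holds if the quotient graph, ignoring loops, is a tree, a complete graph, or an odd cycle.
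This includes every equitable partition with at most three clusters.
The hypothesis also holds for every quotient graph if its edge lengths are distinct powers of two.
Hence, for almost all frequencies, one delay per link stabilizes every equitable partition if the links may have such graded gains.
\end{remark}

\subsection{Cluster Phase Cohesiveness for Arbitrary Partitions}\label{sub:any}

Without equitability, members of a cluster undergo different frequency shifts of order $\eps^2$.
These can be far larger than the restoring force $\eps^D$.
We show that the delays can cancel the shifts while still supplying that force.

\begin{theorem}\label{th:any}
Let $\Pi$ be any partition of a connected weighted graph, let the gain be uniform, and suppose that Assumption~\ref{as:freq} holds.
There are $h,\Delta_0,c,C>0$ such that, for each sufficiently small $\eps>0$, there exist laws $\mu_{ij}$, each supported on two points of $[0,h]$, for which every solution with $\Delta<\Delta_0$ satisfies \eqref{eq:coh}.
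The laws may depend on $\eps$ and on the direction of the arc, and their two masses may be unequal.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{th:test}, it suffices to obtain Hurwitz pivots together with $f(0)=\omega$.
The first order of \eqref{eq:conj} gives
\begin{align*}
f_{1,i}(0)&=\sum_{[j]=[i]}a_{ij}\im\hat\mu_{ij}(\omega_i),\\
u_{1,i}(\psi)&=\sum_{[j]\ne[i]}a_{ij}\im\frac{\hat\mu_{ij}(\omega_j)\,\e^{\ii(\psi_j-\psi_i)}}{\ii(\omega_j-\omega_i)}.
\end{align*}
If $f_1(0)=0$, then $f_1$ vanishes on $\calS$, and $f_{2,i}(0)$ is the mean over $\psi\in\calS$ of
\begin{align*}
\sum_ja_{ij}\int&\cos(\psi_j-\omega_js-\psi_i)\\
&\times\big[u_{1,j}(\psi-\omega s)-u_{1,i}(\psi)\big]\mu_{ij}(\diff s).
\end{align*}
Evaluating the mean, we find
\begin{align}
f_{2,i}(0)&=\sum_{[j]\ne[i]}\sum_{[k]=[i]}a_{ij}a_{jk}\im\frac{\hat\mu_{ij}(\omega_i)\hat\mu_{jk}(\omega_k)}{2\ii(\omega_i-\omega_j)}\nonumber\\
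&\quad+\sum_{q\ne[i]}\frac{\big|\sum_{j\in\calC_q}a_{ij}\hat\mu_{ij}(\omega_j)\big|^2}{2(\Omega_q-\omega_i)}.\label{eq:f2}
\end{align}

First, we choose the angles.
Call $i$ a \emph{boundary node} if it has a neighbor in another cluster.
For such a node, put
\begin{align*}
p_i&=\sum_{[j]\ne[i]}\sum_{[k]=[i]}\frac{a_{ij}a_{jk}}{2|\omega_i-\omega_j|}>0,\\
\beta_i&=-\frac1{p_i}\sum_{q\ne[i]}\frac{(\sum_{j\in\calC_q}a_{ij})^2}{2(\Omega_q-\omega_i)}.
\end{align*}
Fix $\lambda\in(0,1)$ with $\lambda|1+\ii\beta_i|<1$ for all boundary nodes, and let $\gamma_*=\arccos\lambda$.
On the arc $j\to i$, set $\gamma_{[j]}=\gamma_*$, and set $\gamma_q=2\gamma_*-\pi/2$ for $q\notin\{[i],[j]\}$.
For all these indices, take $\e^{-\ii\alpha_q}=\zeta_i^q\zeta_j^q$.
If $[i]\ne[j]$, choose the remaining two angles so that $\chi_{ij}^{[i]}=\lambda(1+\ii\beta_i)$ in \eqref{eq:pass}, with $0<|\gamma_{[i]}|<\pi/2$.
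The sign of $\gamma_{[i]}$ is free, and we select it so that
\begin{align}
\omega_i\tan\gamma_{[j]}\ne\omega_j\tan\gamma_{[i]}.\label{eq:det}
\end{align}

Lemma~\ref{lem:design} applies.
It gives $W_P=|b_{\mathbf1}|\lambda$ for $n=1$, and
\begin{align*}
W_P=|b_{\mathbf1}|\,\lambda^2(\sin2\gamma_*)^{n-2}(1+\ii\beta_{v_n}),\quad n\ge2.
\end{align*}
By Lemma~\ref{lem:pos}, the pivots are Hurwitz.
At these angles $f_1(0)=0$, and \eqref{eq:f2} vanishes by the choice of $\beta_i$.

We will approximate these angles by delays with $\tau>d+1$.
On each internal arc, a further small change of $\tau$ makes $\alpha_{[i]}=0$ exact, so $f_1(0)=0$ is retained.
If $D=1$, this finishes the proof.
Assume now that $D\ge2$.

Next, we introduce tuning parameters $x\in\bbR^N$.
On an arc $j\to i$ with $[i]\ne[j]$, use the law
\begin{align*}
\tfrac12(1+\eta_{ij}x_i)\,\delta_{\tau+t_{ij}x_i-d}+\tfrac12(1-\eta_{ij}x_i)\,\delta_{\tau+t_{ij}x_i+d}.
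\end{align*}
Its transform at $\nu=k\cdot\Omega$ is
\begin{align*}
\e^{-\ii k\cdot\alpha-\ii\nu t_{ij}x_i}\big[\cos(k\cdot\gamma)+\ii\eta_{ij}x_i\sin(k\cdot\gamma)\big],
\end{align*}
which depends on $\tau$ and $d$ only through the angles.
For $\nu=\Omega_q$, its logarithmic derivative at $x_i=0$ is $\ii(\eta_{ij}\tan\gamma_q-t_{ij}\Omega_q)$.
By \eqref{eq:det}, we can fix real $\eta_{ij}$ and $t_{ij}$ so that, at the chosen angles, this derivative is $\ii$ for $q=[i]$ and $0$ for $q=[j]$.
If $i$ is not a boundary node, shift both delays of each arc into $i$ by $-\eps x_i/\omega_i$.
This multiplies $\hat\mu_{ij}(\omega_i)$ by $\e^{\ii\eps x_i}$.

For fixed base delays, the function $G(x,\eps)=\eps^{-2}(f(0)-\omega)$ extends smoothly to $\eps=0$.
At a boundary node, $G_i(x,0)$ is given by \eqref{eq:f2}.
At any other node, $G_i(x,0)=x_i\sum_ja_{ij}\cos\gamma_{[i]}$, where the angle is that of the arc $j\to i$.
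Thus $G(\cdot,0)$ depends on the base delays only through the angles, and it does so smoothly.
At the chosen angles, it vanishes at $x=0$.
Its Jacobian there is diagonal, with entries $\lambda^2p_i$ at boundary nodes and $\lambda\sum_ja_{ij}$ elsewhere, and so it is invertible.

Finally, we apply the implicit function theorem twice.
With the angles as parameters, it shows that, for sufficiently accurate base delays, $G(\cdot,0)$ has a nondegenerate zero $x^0$ as close to $0$ as we wish.
Fix such delays, accurate enough that the laws at $(x,\eps)=(x^0,0)$ have positive masses, positive delays, and Hurwitz pivots.
This also fixes $h$.
With $\eps$ as the parameter, the theorem then gives $x(\eps)\to x^0$ with $G(x(\eps),\eps)=0$.
Statement 3) of Theorem~\ref{th:test} applies.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{th:any} prescribes the functional connectivity.
Within a cluster, the phase differences stay bounded, and all long-time averages of $\cos(\theta_i-\theta_j)$ are $1-O(\eps^2)$.
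Between clusters these averages are $O(\eps)$, because
$\frac{\diff}{\diff t}\sin(\theta_i-\theta_j)=(\omega_i-\omega_j)\cos(\theta_i-\theta_j)+O(\eps)$.
Up to $O(\eps)$, the correlation matrix is therefore the indicator matrix of the partition, whatever the underlying connected graph.
\end{remark}

\section{Case Studies with Stars and Rings}\label{sec:case}

\subsection{One Common Delay}

\begin{example}
Attach $s\ge2$ paths, each with $R$ nodes, to a hub.
Use unit weights, uniform gain, and the same delay $\tau$ on every edge.
For $q=0,\dots,R$, let $\calC_q$ consist of the nodes at depth $q$.
The critical paths for $\calC_q$ have length $2q$ and a common coefficient $W_q$.
The space $\calH_{2q}$ consists of the zero-sum vectors supported on $\calC_q$.
Since these paths visit no deeper node, $M$ is block upper triangular, with $\Lambda_{2q}=-s(\re W_q)I$.
By \eqref{eq:W},
\begin{align*}
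W_q=\e^{-2\ii q\Omega_q\tau}Z_q(\Omega_1\tau,\dots,\Omega_{q-1}\tau),
\end{align*}
where $Z_q$ is a trigonometric polynomial.
A pair of sign changes at depth $p$ contributes $\e^{\pm4\ii p\Omega_p\tau}$, so the constant term of $Z_q$ comes from $\sigma=\mathbf1$ alone and is nonzero.
For almost all values of the preceding angles, $\re W_q$ is therefore positive for exactly half of the values of $\Omega_q\tau\in\bbT$.

By equidistribution and Theorem~\ref{th:test}, the delays $\tau$ for which all $\re W_q$ are positive have asymptotic density $2^{-R}$, and each of them gives exponential stability at weak coupling.
Every other delay, outside the discrete set where some $\re W_q$ vanishes, gives instability.
For $R=1$, the condition is $(\Omega_0-\Omega_1)\sin(2\Omega_1\tau)>0$.
This agrees with the sign rule for stars in \cite{Vlasov}, with total lag $2\Omega_1\tau$.
\end{example}

\subsection{Delays Versus Phase Lags}

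Delays are often replaced by phase lags, which leads to a model of the form
\begin{align}
\dot\theta_i=\Omega_{[i]}+\sum_ja_{ij}F_{[i][j]}(\theta_j-\theta_i).\label{eq:lag}
\end{align}
Liouville's formula shows that this replacement can destroy the stability established above.

\begin{proposition}\label{pr:lag}
Let $\Pi$ be equitable, with no internal edges and with all clusters of the same size $s\ge2$.
Then $\calS$ is not exponentially stable for \eqref{eq:lag}, for any $\Omega$ and any $2\pi$-periodic $C^1$ functions $F_{pq}$.
\end{proposition}

\begin{IEEEproof}
At a point of $\calS$, the $i$th diagonal entry of the Jacobian of \eqref{eq:lag} equals the $[i]$th diagonal entry for the induced system on $\bbT^r$.
Hence the trace transverse to $\calS$ is $s-1$ times the trace along $\calS$.
If $J_t$ is the Jacobian determinant of the induced time-$t$ map, the transverse determinant is therefore $J_t^{s-1}$.
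Exponential stability would make it tend to zero uniformly on $\bbT^r$.
But $J_t$ has mean one, being the Jacobian of a diffeomorphism of $\bbT^r$.
\end{IEEEproof}

\begin{example}
Take a ring of $sr$ nodes with unit weights and uniform gain, where $s\ge2$ and $r\ge3$ is odd.
Group the nodes by their residues modulo $r$.
Members of a cluster are separated by at least $r-1$ detuned oscillators, and $D=r$.
The quotient graph is an odd cycle.
By Theorem~\ref{th:one}, for almost all frequencies, one suitable delay per link makes this pattern exponentially stable at weak coupling.
By Proposition~\ref{pr:lag}, no model \eqref{eq:lag} does so at any coupling strength.
\end{example}

\section{Conclusions and Future Directions}

Averaging accounts for delay-induced remote synchronization once it is carried to the order given by the relay distance.
The relevant terms lie on shortest paths, and suitable delays turn all of them into attractive couplings.
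For weak coupling and rationally independent cluster frequencies, two delays per link locally stabilize every equitable partition.
Tuned two-point delay laws make every partition of a connected graph locally cohesive.

Several questions remain.
We have not determined whether one delay per link suffices at uniform gain when shortest paths in the quotient graph are not unique.
The delays obtained by approximation may span many periods, and we have not estimated their size or the admissible range of $\eps$.
Such estimates, together with an analysis of noise and of frequency mismatch within clusters, are needed before the mechanism can be assessed in brain networks.

\appendix

\subsection{Proof of Lemma~\ref{lem:root}}\label{app:root}

Call a formal series in $\eps$ rooted at $i$ if its coefficient of $\eps^m$ is a finite sum of terms of length $m$ rooted at $i$.
We allow the constants in these terms to depend smoothly on $s$.
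Products of series rooted at $i$ are rooted at $i$.

Let $\varphi$ be rooted at $i$, and for each $k$ let $\varphi_k=O(\eps)$ be rooted at $k$.
Differentiation in $\psi_k$ annihilates every term whose digraph does not contain $k$.
Hence $\sum_k(\partial_k\varphi)\varphi_k$ and, by Taylor expansion, $\varphi(\psi+\omega s+(\varphi_k)_k)$ are rooted at $i$.
Also, multiplying a product of series rooted at $i$ and at $j$ by $\eps^{\ell_{ij}}a_{ij}\e^{\pm\ii(\psi_j-\psi_i)}$ gives a series rooted at $i$.

Assume the first claim for orders below $m$, and truncate $K$ and $f$ at order $m-1$.
Iterating
\begin{align}
\Phi^s\psi=\psi+\omega s+\sum_l\eps^l\int_0^sf_l(\Phi^{s'}\psi)\,\diff s'\label{eq:picard}
\end{align}
shows that $(\Phi^s\psi-\psi-\omega s)_k$ is rooted at $k$.
Now $g_m$ is the coefficient of $\eps^m$ in the right-hand side minus the left-hand side of \eqref{eq:conj}.
By the rules above, $g_{m,i}$ is a sum of terms of length $m$ rooted at $i$.
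The same then holds for $f_{m,i}$ and $u_{m,i}$.

Under Assumption~\ref{as:eq}, suppose that the truncated $K$ and $f$ preserve $\calS$.
Then both sides of \eqref{eq:conj} lie in $\calS$ for $\psi\in\calS$, so $Qg_m=0$ on $\calS$.
Since $\omega\in\calS$, the number $k\cdot\omega$ is determined by the restriction of $\e^{\ii k\cdot\psi}$ to $\calS$.
Thus the constructions of $f_m$ and $u_m$ commute with restriction to $\calS$, and $Qf_m=Qu_m=0$ there. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:avg}}\label{app:avg}

Write \eqref{eq:model} as $\dot\theta(t)=F(\theta_t)$, where $\theta_t(s)=\theta(t+s)$ for $s\in[-h,0]$.
The maps $F-\omega$, $K-\mathrm{id}$, and $f-\omega$ are $O(\eps)$, together with their derivatives of any fixed order.
These bounds, and those below, are uniform over probability measures on $[0,h]$.
For $t\ge0$,
\begin{align*}
\rho(t)=K'(\psi(t))^{-1}F(K\circ\psi_t)-f(\psi(t)).
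\end{align*}
As a functional of $\psi_t$, this has size $O(\eps)$ and Lipschitz constant $O(\eps)$.
Under Assumption~\ref{as:eq}, it maps $\calS$-valued histories into $\calS$.
Comparing $\psi_t$ with $(I-Q)\psi_t$ gives the case $k=0$.

For $p\in\bbR^N$ and a continuous $\varphi\colon[-h,0]\to\bbR^N$ with supremum norm $\|\varphi\|\le1$, let $X$ solve $\dot X=f(X)+\varphi$ on $[-h,0]$ with $X(0)=p$.
Define
\begin{align*}
\calN(p,\varphi)=K'(p)^{-1}F(K\circ X)-f(p).
\end{align*}
Then $\rho(t)=\calN(\psi(t),\rho_t)$ for $t\ge h$.
By \eqref{eq:conj}, $\calN(p,0)$ and $\partial_p\calN(p,0)$ are $O(\eps^{D+1})$.
Since $\varphi$ enters only through $F-\omega$, the derivatives $\partial_\varphi\calN$ and $\partial_p\partial_\varphi\calN$ are $O(\eps)$.
Consequently,
\begin{align*}
|\calN(p,\varphi)|+|\partial_p\calN(p,\varphi)|\le C\big(\eps^{D+1}+\eps\|\varphi\|\big),
\end{align*}
and \eqref{eq:rho} follows by induction on $k$.

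Under Assumption~\ref{as:eq}, $Q\calN((I-Q)p,(I-Q)\varphi)=0$.
Changing first $p$ and then $\varphi$, we obtain
\begin{align*}
|Q\rho(t)|\le C\big(\eps^{D+1}+\eps\|\rho_t\|\big)|Q\psi(t)|+C\eps\|Q\rho_t\|
\end{align*}
for $t\ge h$.
Together with \eqref{eq:rho}, this proves \eqref{eq:Qrho} by induction on $k$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:path}}\label{app:path}

Consider a term of $f_{m,i}$ with harmonic $\e^{\ii k\cdot\psi}$.
The vector $k$ is supported on the vertices of the term and sums to zero on each cluster.
If any two of these vertices in a common cluster are $\sim_{m-1}$-equivalent, then the term is constant on $\calS_{m-1}$.
Otherwise, two vertices in one cluster are inequivalent, and so their distance is at least $m$.
The digraph of the term is connected and has total length $m$.
Hence it is a critical path $P=(v_0,\dots,v_n)$, with each edge used once and directed toward the root $i$.
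It remains to compute the coefficient of this monomial in the weights.
Let $\calC_q$ contain the endpoints.

Call $v_0\to\dots\to v_l$ and $v_n\to\dots\to v_l$, for $0<l<n$, the \emph{arms} of $P$.
The harmonics of a term supported on an arm, with each arc used once, sum to $\pm1$ on $\calC_q$.
They are nonresonant, so the monomial of an arm does not occur in $f$.
When an arm is split into rooted pieces, the piece containing its outer end is again an arm.
By \eqref{eq:picard}, arm monomials therefore do not occur in $\Phi^s$ either.
Moreover, after a rooted piece containing the root is removed from $P$ or from an arm, what remains consists of arms.
Consequently, in computing the monomials of $P$ and of its arms, we may replace $\Phi^{-s}\psi$ by $\psi-\omega s$ in \eqref{eq:conj} and discard the products $u_l'f_{l'}$ on its left-hand side.

Let $\mathsf g_l$ and $\mathsf u_l$ be the parts of $g$ and $u$ at the node $v_l$ that carry the monomial of $v_0\to\dots\to v_l$.
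Write $a_l=a_{v_lv_{l-1}}$, $\mu_l=\mu_{v_lv_{l-1}}$, and $\vartheta_l=\psi_{v_{l-1}}-\psi_{v_l}$.
Then
\begin{align*}
\mathsf g_1&=a_1\int\sin(\vartheta_1-w_0s)\,\mu_1(\diff s),\\
\mathsf g_l&=a_l\int\cos(\vartheta_l-w_{l-1}s)\,\mathsf u_{l-1}(\psi-\omega s)\,\mu_l(\diff s)
\end{align*}
for $2\le l\le n$, and $(\omega\cdot\nabla)\mathsf u_l=\mathsf g_l$ for $l<n$.
Expanding each cosine into two exponentials, we find by induction that $\mathsf g_l=\sum\im T_l^\sigma$ and, for $l<n$, that $\mathsf u_l=-\sum\nu_l^{-1}\re T_l^\sigma$.
The sums run over $\sigma_2,\dots,\sigma_l\in\{\pm1\}$, and
\begin{align*}
T_l^\sigma=\frac{a_1\cdots a_l\,A_l^\sigma}{\prod_{k=1}^{l-1}(2\ii\nu_k)}\exp\Big(\ii\sum_{k=1}^l\sigma_k\vartheta_k\Big).
\end{align*}

Two interior nodes of $P$ in a common cluster are at distance less than $m$.
Hence, for $\sigma\in\Sigma_P$ and $\psi\in\calS_{m-1}$,
\begin{align}
\sum_{k=1}^n\sigma_k\vartheta_k=\psi_P.\label{eq:tel}
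\end{align}
If the root is $v_n$, the contribution to $f_m$ is the resonant part of $\mathsf g_n$.
By \eqref{eq:tel}, it equals $\im(W_P\e^{\ii\psi_P})$.
The root $v_0$ corresponds to the reversed path.

Now let the root be $v_l$ with $0<l<n$, and mark the quantities of the arm from $v_n$ with a tilde.
Index its signs by the edges of $P$, as $\sigma_{l+1},\dots,\sigma_n$ with $\sigma_n=1$.
In \eqref{eq:conj}, one arm enters through $a_{ij}$ and $K_j$, and the other enters through $K_i$.
The contribution to $g_{m,v_l}$ is thus
\begin{align*}
&(\partial_{v_l}\mathsf g_l)\,\tilde{\mathsf u}_l+(\partial_{v_l}\tilde{\mathsf g}_l)\,\mathsf u_l\\
&\qquad=\sum_\sigma\Big(\frac{\sigma_l}{\tilde\nu_l}+\frac{\sigma_{l+1}}{\nu_l}\Big)\re T_l^\sigma\,\re\tilde T_l^\sigma.
\end{align*}
The harmonic of $T_l^\sigma\tilde T_l^\sigma$ sums to $2$ on $\calC_q$ and is nonresonant.
That of $T_l^\sigma\overline{\tilde T_l^\sigma}$ is resonant exactly when $\sigma\in\Sigma_P$.
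In that case, the second arm has the same values of $\nu$ and $\kappa$ as $P$, and \eqref{eq:tel} gives
\begin{align*}
\frac1{2\nu_l}\,T_l^\sigma\overline{\tilde T_l^\sigma}=b_\sigma\,\ii^{n-2l}A_l^\sigma\overline{B_l^\sigma}\,\e^{\ii\psi_P}.
\end{align*}
The resonant part is therefore $2\re(Y_{P,l}\e^{\ii\psi_P})$.
Both orientations of $P$ describe this same monomial, so each receives one half of it.
Summing over the critical paths proves the theorem. \hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{Bergner}
A.~Bergner, M.~Frasca, G.~Sciuto, A.~Buscarino, E.~J. Ngamga, L.~Fortuna, and J.~Kurths.
\newblock Remote synchronization in star networks.
\newblock {\em Phys. Rev. E}, 85:026208, 2012.

\bibitem{Cabral}
J.~Cabral, E.~Hugues, O.~Sporns, and G.~Deco.
\newblock Role of local network oscillations in resting-state functional connectivity.
\newblock {\em NeuroImage}, 57(1):130--139, 2011.

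\bibitem{Vlasov}
V.~Vlasov and A.~Bifone.
\newblock Hub induced remote synchronization and desynchronization in complex networks of Kuramoto oscillators.
\newblock arXiv:1610.01905, 2016.

\bibitem{Schaub}
M.~T. Schaub, N.~O'Clery, Y.~N. Billeh, J.-C. Delvenne, R.~Lambiotte, and M.~Barahona.
\newblock Graph partitions and cluster synchronization in networks of oscillators.
\newblock {\em Chaos}, 26(9):094821, 2016.

\bibitem{Menara}
T.~Menara, G.~Baggio, D.~S. Bassett, and F.~Pasqualetti.
\newblock Stability conditions for cluster synchronization in networks of heterogeneous Kuramoto oscillators.
\newblock {\em IEEE Trans. Control Netw. Syst.}, 7(1):302--314, 2020.

\bibitem{Kato}
R.~Kato and H.~Ishii.
\newblock Cluster synchronization of Kuramoto oscillators and the method of averaging.
\newblock arXiv:2204.02627, 2022.

\bibitem{QinTAC}
Y.~Qin, Y.~Kawano, B.~D.~O. Anderson, and M.~Cao.
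\newblock Partial exponential stability analysis of slow-fast systems via periodic averaging.
\newblock {\em IEEE Trans. Autom. Control}, 67(10):5479--5486, 2022.

\bibitem{QinMed}
Y.~Qin, M.~Cao, B.~D.~O. Anderson, D.~S. Bassett, and F.~Pasqualetti.
\newblock Mediated remote synchronization of Kuramoto--Sakaguchi oscillators: The number of mediators matters.
\newblock arXiv:2003.07405, 2020.

\bibitem{MenaraRelay}
T.~Menara, Y.~Qin, D.~S. Bassett, and F.~Pasqualetti.
\newblock Relay interactions enable remote synchronization in networks of phase oscillators.
\newblock {\em IEEE Control Syst. Lett.}, 6:500--505, 2022.

\bibitem{Punetha}
N.~Punetha, S.~R. Ujjwal, F.~M. Atay, and R.~Ramaswamy.
\newblock Delay-induced remote synchronization in bipartite networks of phase oscillators.
\newblock {\em Phys. Rev. E}, 91:022922, 2015.

\bibitem{Kumar}
M.~Kumar and M.~Rosenblum.
\newblock Two mechanisms of remote synchronization in a chain of Stuart--Landau oscillators.
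\newblock arXiv:2108.13676, 2021.

\bibitem{Gracht}
S.~von der Gracht, E.~Nijholt, and B.~Rink.
\newblock A parametrisation method for high-order phase reduction in coupled oscillator networks.
\newblock arXiv:2306.03320, 2023.

\bibitem{Nicosia}
V.~Nicosia, M.~Valencia, M.~Chavez, A.~D\'{\i}az-Guilera, and V.~Latora.
\newblock Remote synchronization reveals network symmetries and functional modules.
\newblock {\em Phys. Rev. Lett.}, 110(17):174102, 2013.

\bibitem{Barioni}
A.~E.~D. Barioni, A.~N. Montanari, and A.~E. Motter.
\newblock Generalized master stability for phase-locked states in heterogeneous delay-coupled networks.
\newblock arXiv:2608.10076, 2026.

\bibitem{Jolly}
G.~Jolly, R.~Nicks, S.~Ruschel, G.~Iskenderoglu, and S.~Coombes.
\newblock Phase oscillator networks with multiple and state-dependent delays: A framework for exploring white matter plasticity in neurodynamics.
\newblock arXiv:2609.08619, 2026.

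\bibitem{Kori}
H.~Kori, C.~G. Rusin, I.~Z. Kiss, and J.~L. Hudson.
\newblock Synchronization engineering: Theoretical framework and application to dynamical clustering.
\newblock arXiv:0806.0705, 2008.

\bibitem{Choe}
C.-U. Choe, T.~Dahms, P.~H\"ovel, and E.~Sch\"oll.
\newblock Controlling synchrony by delay coupling in networks: From in-phase to splay and cluster states.
\newblock arXiv:0908.3984, 2009.

\bibitem{Bick}
C.~Bick, B.~W. Rink, and B.~A.~J. de~Wolff.
\newblock Higher-order phase reduction for delay-coupled oscillators beyond the phase-shift approximation.
\newblock arXiv:2510.27524, 2025.

\bibitem{deWolff}
B.~A.~J. de~Wolff, S.~Chakraborty, I.~Z. Kiss, C.~Bick, and B.~W. Rink.
\newblock Higher-order phase reduction captures delay-dependent synchronization phenomena in physical oscillator networks.
\newblock arXiv:2404.11340, 2024.

\bibitem{Khalil}
H.~K. Khalil and P.~V. Kokotovi\'c.
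\newblock D-stability and multi-parameter singular perturbation.
\newblock {\em SIAM J. Control Optim.}, 17(1):56--65, 1979.

\bibitem{Halanay}
A.~Halanay.
\newblock {\em Differential Equations: Stability, Oscillations, Time Lags}.
\newblock Academic Press, 1966.

\bibitem{Mehlhorn}
K.~Mehlhorn.
\newblock A faster approximation algorithm for the Steiner problem in graphs.
\newblock {\em Inf. Process. Lett.}, 27(3):125--128, 1988.

\end{thebibliography}

\end{document}
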